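# First-Order Complexity of Convex (Strongly) Concave Minimax Problems with Functional Constraints without Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for finding an $\varepsilon$-KKT point of a functional constrained minimax problem normally assume Slater's condition or bounded multipliers. We determine the dimension-free query complexity when the problem is only assumed feasible. If each player has its own constraints, the complexity is $e^{\Delta/(2\varepsilon)}$ up to a factor polynomial in $1/\varepsilon$, where $\Delta$ is the range of the objective. If the players share a constraint, it is $\exp\exp\Theta(\varepsilon^{-1})$ in the convex-concave case and $\exp\exp\Theta(\varepsilon^{-1/2})$ in the convex-strongly-concave case. For a strongly-convex-strongly-concave objective with condition number $\kappa>1$ and a shared constraint, it is $\exp\Theta(\varepsilon^{-\pi/(2\arcsin(1/\kappa))})$. We also determine the dependence on a small positive Slater margin. One deterministic penalty method attains all the upper bounds. The lower bounds hold for randomized algorithms and use a single constraint.

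## 1. Introduction

Xu and Ying [19] recently studied first-order methods for
$$
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ F(x,y)+g(x)-h(y),\quad\text{s.t.}\quad c(x)\le0,\quad p(y)\le0. \tag{1.1}
$$
The function $F$ is smooth and convex-concave, $g$ and $h$ are convex with compact domains $X$ and $Y$, and the components of $c$ and $p$ are smooth and convex. Their bounds for finding an $\varepsilon$-KKT point grow with the reciprocal of the Slater margin and become void when the margin vanishes. We ask what the task costs in that case.

We also treat constraints that the players share. Put
$$v=(x,y),\qquad V=X\times Y,\qquad G=(\nabla_xF,-\nabla_yF),\qquad r(v)=g(x)+h(y).$$
For jointly convex constraints $s(v)\le0$, a normalized equilibrium [15] is a feasible $v^*\in V$ such that
$$
\langle G(v^*),v-v^*\rangle+r(v)-r(v^*)\ge0\quad\text{for all }v\in V\text{ with }s(v)\le0. \tag{1.2}
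$$
We call the constraints of (1.1) *separate* and those of (1.2) *shared*. Problem (1.1) is the special case $s=(c,p)$.

### 1.1. Motivating Applications

Both applications in [19] lose their Slater margin as the constraint is tightened. In fair AUC maximization, a covariance must lie in an interval $[-\delta,\delta]$. The margin is then at most $\delta$, and exact fairness makes it zero. In robust portfolio selection, the margin vanishes when the risk limit equals the least attainable risk. Shared constraints occur when both players draw on one resource.

### 1.2. Related Work

#### 1.2.1. Minimax Problem

Under Slater's condition, [19] finds an $\varepsilon$-KKT point of (1.1) with $\tilde O(\varepsilon^{-1})$ gradient evaluations if $F$ is strongly concave in $y$. Otherwise it uses $\tilde O(\varepsilon^{-3/2})$ dual gradient evaluations. Variational inequalities with functional constraints, which include (1.2), are studied in [2, 18] under gap criteria. Coupled constraints can also be imposed on the inner player alone [11, 16]. That gives a different, nonconvex problem, which we do not consider.

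#### 1.2.2. Minimization Problem with Functional Constraints

Zhang and Lan [20] give matching upper and lower bounds for the objective gap and the constraint violation, in terms of an optimal multiplier. Lu and Zhou [12] bound the cost of an approximate KKT point, with complementarity measured by the distance to a normal cone. Andreani, Martínez and Svaiter [1] prove that points with small stationarity, feasibility and product complementarity residuals exist near a local minimizer without any constraint qualification. We know of no earlier complexity bound for finding such points under feasibility alone.

Several of our tools are known:

- The subproblem solver is accelerated mirror-prox [4], with the constraints linearized as in [14, §2.3] and [20].
- The hard function in Lemma 4.1 is a variant of the chain constructions in [3, 13, 14, 17].
- The logarithm in Theorem 3.4(CC) is the one in the norm of triangular truncation [10] and in the margin of threshold functions [6].
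- Theorem 3.4(SS) uses the fact that fractional powers of accretive operators are sectorial [9].

General background on equilibria with shared constraints, and on approximate KKT conditions for variational inequalities, is in [5, 7]. For exact penalties, see [8].

### 1.3. Contributions

For problems that are only assumed feasible, we prove the following upper and lower bounds on the number of queries.

| Objective | Separate constraints | Shared constraints |
|---|---|---|
| convex-concave | $\exp\big(\frac{\Delta}{2\varepsilon}+O(\ln\frac1\varepsilon)\big)$ | $\exp\exp\Theta(\varepsilon^{-1})$ |
| convex-strongly-concave | $\exp\big(\frac{\Delta}{2\varepsilon}+O(\ln\frac1\varepsilon)\big)$ | $\exp\exp\Theta(\varepsilon^{-1/2})$ |
| $L$-smooth, $\mu$-strongly convex and concave | $\exp\Theta(\varepsilon^{-1})$ | $\exp\Theta\big(\varepsilon^{-\pi/(2\arcsin(\mu/L))}\big)$ |

*First*, the upper bounds show that $\varepsilon$-KKT points can always be found at a cost independent of the dimension and of the number of constraints.

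*Second*, the lower bounds show that no polynomial bound survives the removal of Slater's condition, and that sharing a constraint can cost a further exponential. In the last column, the logarithm of the logarithm of the complexity has the order of the usual rate without functional constraints. Even at condition number $2$, the complexity is $\exp\Theta(\varepsilon^{-3})$.

*Third*, we find the cost of a small margin $\sigma$. For (1.1) and every $\sigma\in[0,\varepsilon]$, the complexity is $\sqrt{\Lambda/\varepsilon}$ up to powers of $\ln(\Lambda/\varepsilon)$, where
$$\Lambda=\min\{1/\sigma,\ e^{\Delta/\varepsilon}\}. \tag{1.3}$$

The growth is caused by the product form of complementarity, which is the one used in [19]. With the normal cone form of [12], $\tilde O(\varepsilon^{-1})$ queries always suffice (Remark 3.6). The two forms are equivalent up to constants when multipliers and constraint values are bounded and the multipliers are pruned at the cost of a polynomial change in accuracy. Without such bounds, their complexities are exponentially far apart.

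### 1.4. Notations and Definitions

Norms are Euclidean norms or operator norms. We write $J_s$ for the Jacobian of $s$, $\mathbb B$ for the unit ball, and $\mathcal N(z)$ for the normal cone of the nonnegative orthant at $z$. We set $1/0=\infty$.

**Definition 1.1.** A point $v\in V$ is an *$\varepsilon$-KKT point* of (1.2) if some $z\ge0$ satisfies
$$
\operatorname{dist}\big(0,\,G(v)+\partial r(v)+J_s(v)^\top z\big)\le\varepsilon,\qquad \|[s(v)]_+\|\le\varepsilon,\qquad \sum_i|z_is_i(v)|\le\varepsilon .
$$
For (1.1), the three inequalities are imposed separately on the $x$-part and the $y$-part, exactly as in [19].

An algorithm knows $g$, $h$ and the constants of the problem class. A *query* at an arbitrary point returns $F$, $\nabla F$, $s$ and $J_s$ there. Only queries are counted.

Let $Q(\varepsilon)$ be the least query budget with which a randomized algorithm returns an $\varepsilon$-KKT point with probability at least $1/2$ on every instance of the class, in every dimension. The algorithm need not return $z$.

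## 2. Technical Assumptions and Proposed Algorithm

**Assumption 1.**

1. $F$ is convex-concave on $\mathbb R^n\times\mathbb R^m$, and $\nabla F$ is $L$-Lipschitz.
2. $g$ and $h$ are convex and $B$-Lipschitz on their compact domains, and $\operatorname{diam}V\le B$.
3. The components of $s$ are convex, $J_s$ is $B$-Lipschitz, and $\|\nabla F\|,\|J_s\|\le B$ on $V$.
4. For (1.1), the values of $F+g-h$ on $V$ lie in an interval of length $\Delta>0$.

**Assumption 2.** For some $\sigma\in[0,1]$, there is $v_{\rm feas}\in V$ with $s_i(v_{\rm feas})\le-\sigma$ for all $i$.

The value $\sigma=0$ means feasibility alone. With $0<\mu<L$, we distinguish three classes:

- **(CC)** no further condition;
- **(CS)** $F$ is $\mu$-strongly concave in $y$;
- **(SS)** $F$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.

We take $B\ge10(1+L+\Delta)$, so that the classes contain our examples. The constants $L,B,\Delta,\mu$ are fixed, and $\varepsilon$ is sufficiently small in terms of them. Asymptotic notation hides only these four constants.

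### 2.1. Proposed Algorithmic Framework

Fix $v^0=(x^0,y^0)\in V$, and let $\nu=\varepsilon/(2B)$ and $L_\nu=L+\nu$. Define
$$F_\nu=F+\tfrac\nu2\|x-x^0\|^2-\tfrac\nu2\|y-y^0\|^2,\qquad G_\nu(v)=G(v)+\nu(v-v^0).$$
Then $G_\nu$ is $\nu$-strongly monotone, and $\|G_\nu-G\|\le\varepsilon/2$ on $V$. For $u,v\in V$, put
$$M(u,v)=\langle G_\nu(u),v-u\rangle+r(v)-r(u).$$
Assumption 1 gives $|M(u,v)|\le\Gamma:=3B^2$.

Group the constraints into blocks $s^b$. Problem (1.1) has the two blocks $s^1=c$ and $s^2=p$, and problem (1.2) has one block. Given penalties $R=(R_b)$ with $R_b\ge1$, define
$$
Z_R=\{z\ge0:\|z^b\|\le R_b\ \forall b\},\qquad \Phi_R(v)=\max_{z\in Z_R}\langle z,s(v)\rangle=\sum_bR_b\|[s^b(v)]_+\|.
$$
By strong monotonicity, there is a unique $v_R\in V$ with
$$
M(v_R,v)+\Phi_R(v)-\Phi_R(v_R)\ge0\qquad\forall v\in V. \tag{2.1}
$$
Let $\chi_b(R)=R_b\|[s^b(v_R)]_+\|$ be the penalty paid by block $b$. We call $R$ *good* if $\chi_b(R)\le\varepsilon':=\varepsilon-\varepsilon^2$ for every $b$.

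> **Algorithm 1 (penalty search).** For $k=1,2,\ldots$, and for each $R$ with entries in $\{2^{j/k}:j=0,1,\ldots,k^2\}$:
>
> 1. Compute $(v,z)$ by Algorithm 2 in Appendix A.
> 2. If $(v,z)$ satisfies Definition 1.1, return it and stop.

The method does not use $\sigma$, $\Delta$ or $\mu$.

## 3. Complexity Analysis

### 3.1. Preliminary Lemmas

The first lemma is proved in Appendix A.

**Lemma 3.1.** Let $\bar R=\max_bR_b$. Algorithm 2 makes $O\big((\varepsilon^{-1}+\sqrt{\bar R/\varepsilon})\ln(\bar R/\varepsilon)\big)$ queries. It returns $v\in V$ and $z\ge0$ with stationarity residual at most $\varepsilon$ and, for every block $b$,
$$
\sum_{i\in b}|z_is_i(v)|\le\chi_b(R)+\varepsilon^2,\qquad \|[s^b(v)]_+\|\le\operatorname{dist}\big(s^b(v),\mathcal N(z^b)\big)\le\frac{\chi_b(R)}{R_b}+\varepsilon^2 .
$$

Hence Algorithm 1 stops no later than the first good $R$.

**Lemma 3.2.** We always have $\sum_b\chi_b(R)\le\Gamma$. If $R_b\ge\Gamma/\sigma$ for all $b$, then $R$ is good.

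*Proof.* By (2.1), some maximizer $z\in Z_R$ of $\langle z,s(v_R)\rangle$ satisfies $0\in G_\nu(v_R)+\partial r(v_R)+J_s(v_R)^\top z$. Convexity gives
$$0\le M(v_R,v_{\rm feas})+\langle z,s(v_{\rm feas})-s(v_R)\rangle\le\Gamma-\sigma\|z\|_1-\sum_b\chi_b(R).$$
If $\chi_b(R)>0$, then $\|z\|_1\ge\|z^b\|=R_b$, and so $\sigma R_b<\Gamma$. ∎

### 3.2. Iteration Complexity with Separate Constraints

Raising the penalty of the minimizer increases the value of the game, and raising that of the maximizer decreases it. We therefore move the two penalties in opposite directions.

**Theorem 3.3 (outer iteration complexity for (1.1)).** The $k$-th grid of Algorithm 1 contains a good $R$ whenever $k\ln2\ge\Delta/\varepsilon+C$, where $C=O(1)$.

*Proof.* The point $v_R=(x_R,y_R)$ is the saddle point of
$$H_R(x,y)=F_\nu(x,y)+g(x)-h(y)+R_1\|[c(x)]_+\|-R_2\|[p(y)]_+\|.$$
Its value $W(R)$ lies between $\min_xH_R(x,y_{\rm feas})$ and $\max_yH_R(x_{\rm feas},y)$. So all the values $W(R)$ lie in the range of $F_\nu+g-h$, an interval of length at most $\Delta+B\varepsilon$.

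Let $\tau=2^{1/k}$. For a *right move* $R'=(\tau R_1,R_2)$, the inequality $W(R)\le\max_yH_R(x_{R'},y)$ gives
$$W(R')-W(R)\ge(1-\tau^{-1})\,\chi_1(R'). \tag{3.1}$$
For a *down move* $R'=(R_1,R_2/\tau)$, the inequality $W(R')\ge\min_xH_{R'}(x,y_R)$ gives
$$W(R')-W(R)\ge(1-\tau^{-1})\,\chi_2(R). \tag{3.2}$$

Suppose that no grid point is good. Start at $(1,2^k)$. Move down if $\chi_2>\varepsilon'$. Otherwise $\chi_1>\varepsilon'$, and we move right. Stop once $k^2$ moves of one kind have been made.

No move decreases $W$. Call a move *productive* if it increases $W$ by at least $(1-\tau^{-1})\varepsilon'$. Every down move is productive by (3.2). Every right move that is followed by another right move is productive by (3.1). Each remaining right move is either the last move or is followed by a down move. Hence there are at least $k^2-1$ productive moves, and
$$(k^2-1)(1-2^{-1/k})\,\varepsilon'\le\Delta+B\varepsilon .$$
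Since $1-e^{-u}\ge u-u^2/2$, the left side is at least $(k\ln2-1)\varepsilon'$. Thus $k\ln2\le\Delta/\varepsilon+O(1)$. ∎

### 3.3. Iteration Complexity with Shared Constraints

With a shared constraint there is no monotone game value to use. We instead compare all pairs of penalized solutions.

**Theorem 3.4 (outer iteration complexity for (1.2)).** Suppose that none of $R=2,4,\ldots,2^k$ is good. Then:

- in (CC), $\ln k=O(\varepsilon^{-1})$;
- in (CS), $\ln k=O(\varepsilon^{-1/2})$;
- in (SS), $k\le(16\Gamma/\varepsilon)^{1/\alpha}$, where $\alpha=\frac2\pi\arcsin(\mu/L)$.

*Proof.* **Step 1: cyclic averages.** Write $v_j=v_{2^j}$, $G_j=G_\nu(v_j)$ and $\chi_j=\chi(2^j)$. By hypothesis and Lemma 3.2, $\varepsilon/2\le\chi_j\le\Gamma$. For $1\le j<l\le k$, inequality (2.1) gives
$$M(v_j,v_l)\ge\chi_j-2^{j-l}\chi_l\ge\chi_j-\chi_l/2 .$$
Extend the sequences with period $k$, and define
$$A(t)=\frac1k\sum_{j=1}^kM(v_j,v_{j+t})=\frac1k\sum_{j=1}^k\langle G_j,v_{j+t}-v_j\rangle .$$
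The two sums agree because the terms in $r$ cancel.

For $1\le t<k$, the terms with $j\le k-t$ sum to at least $\frac12\sum_j\chi_j-t\Gamma$. Each of the other $t$ terms is at least $-\Gamma$. For $t\ge k$, we use $A(t)\ge-\Gamma$. Consequently,
$$A(t)\ge\frac\varepsilon4-2\Gamma\min\{t/k,1\}\qquad\forall t\ge1. \tag{3.3}$$

**Step 2: Fourier representation.** Let $(a_t)_{t\ge1}$ be nonnegative summable weights. For $k$-periodic vector sequences $u,u'$, put
$$
\mathcal E(u)=\sum_t\frac{a_t}{2k}\sum_j\|u_{j+t}-u_j\|^2,\qquad
\mathcal B(u,u')=\sum_t\frac{a_t}{2k}\sum_j\langle u_j,u'_{j+t}-u'_{j-t}\rangle .
$$
The form $\mathcal B$ is antisymmetric. It is unchanged when a constant is added to either argument. Splitting $A$ into its odd and even parts yields
$$
\sum_ta_tA(t)=\mathcal B(G,v)-\mathcal M,\qquad \mathcal M:=\sum_t\frac{a_t}{2k}\sum_j\langle G_{j+t}-G_j,v_{j+t}-v_j\rangle\ge0. \tag{3.4}
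$$

For $\xi\in\frac{2\pi}k\mathbb Z\cap(-\pi,\pi]$, let $\hat u(\xi)=\frac1k\sum_ju_je^{-\mathrm ij\xi}$ and
$$C(\xi)=\sum_ta_t(1-\cos t\xi),\qquad S(\xi)=\sum_ta_t\sin t\xi .$$
Parseval's identity gives $\sum_\xi\|\hat u(\xi)\|^2\le\max_j\|u_j\|^2$ and
$$
\mathcal E(u)=\sum_\xi C(\xi)\|\hat u(\xi)\|^2,\qquad|\mathcal B(u,u')|\le\sum_\xi|S(\xi)|\,\|\hat u(\xi)\|\,\|\hat u'(\xi)\|. \tag{3.5}
$$
It remains to choose the weights for each class.

**Step 3: class (CC).** Take $a_t=1/t$ for $t\le k$, and $a_t=0$ otherwise. The partial sums of $\sum_t\sin(t\xi)/t$ are bounded by $2$ in absolute value. By (3.5),
$$\mathcal B(G,v)=\mathcal B(G,v-v^0)\le4B^2 .$$
Now (3.3) and (3.4) give $\frac\varepsilon4\ln k-2\Gamma\le4B^2$.

**Step 4: class (SS).** Define the weights by $\sum_ta_t\zeta^t=1-(1-\zeta)^\alpha$ for $|\zeta|\le1$. They are nonnegative and sum to one, and
$$C(\xi)-\mathrm iS(\xi)=(1-e^{\mathrm i\xi})^\alpha .$$
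Since $1-e^{\mathrm i\xi}$ has nonnegative real part,
$$|S(\xi)|\le\tan(\pi\alpha/2)\,C(\xi)=\frac{\mu}{\sqrt{L^2-\mu^2}}\,C(\xi).$$
Let $u_j=G_j-(\mu+\nu)v_j$. Strong monotonicity and Lipschitz continuity of $G$ give
$$\|u_j-u_l\|^2=\|G(v_j)-G(v_l)-\mu(v_j-v_l)\|^2\le(L^2-\mu^2)\|v_j-v_l\|^2 .$$
Using $\mathcal B(v,v)=0$, (3.5) and the Cauchy–Schwarz inequality, we obtain
$$\mathcal B(G,v)=\mathcal B(u,v)\le\frac{\mu}{\sqrt{L^2-\mu^2}}\sqrt{\mathcal E(u)\mathcal E(v)}\le\mu\,\mathcal E(v)\le\mathcal M .$$
So $\sum_ta_tA(t)\le0$. Also,
$$\sum_ta_t\min\{t/k,1\}\le2\sum_ta_t(1-e^{-t/k})=2(1-e^{-1/k})^\alpha\le2k^{-\alpha}.$$
Thus (3.3) gives $\varepsilon/4\le4\Gamma k^{-\alpha}$.

**Step 5: class (CS).** Take $a_t=\ln(k/t)/t$ for $t\le k$, and $a_t=0$ otherwise. Then $\sum_ta_t\ge\frac12\ln^2k$ and $\sum_ta_t\,t/k\le1$. We claim that
$$|S(\xi)|\le11+3\sqrt{C(\xi)}. \tag{3.6}$$

It suffices to consider $\xi\in(0,\pi]$. Put $\ell=[\ln(k\xi)]_+$. We have $S=\int_1^kS_\rho\,\frac{d\rho}\rho$ and $C=\int_1^kC_\rho\,\frac{d\rho}\rho$, where
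$$S_\rho=\sum_{t\le\rho}\frac{\sin t\xi}t,\qquad C_\rho=\sum_{t\le\rho}\frac{1-\cos t\xi}t .$$
From $|S_\rho|\le\min\{2,\rho\xi\}$ we get $|S|\le1+2\ell$.

In $C_\rho$, keep only the terms with $t\ge t_0=\lceil1/\xi\rceil$, and note that $t_0\le(1+\pi)/\xi$. Their harmonic part is at least $\ln(\rho/t_0)$. By Abel summation, their cosine part is at most $1/(t_0\sin(\xi/2))\le\pi$ in absolute value. Hence $C_\rho\ge[\ln(\rho\xi)-5]_+$, and so $C\ge\frac12[\ell-5]_+^2$. This proves (3.6).

Next, $\langle G_\nu(v')-G_\nu(v),v'-v\rangle$ is the sum of four Bregman divergences. They belong to the convex functions $F_\nu(\cdot,y)$, $F_\nu(\cdot,y')$, $-F_\nu(x,\cdot)$ and $-F_\nu(x',\cdot)$. Smoothness of the first and strong convexity of the last two give
$$\langle G_\nu(v')-G_\nu(v),v'-v\rangle\ge\frac1{2L_\nu}\|\nabla_xF_\nu(x',y)-\nabla_xF_\nu(x,y)\|^2+\mu\|y'-y\|^2 .$$
Write $G_j=(G^x_j,G^y_j)$. Since $\nabla_xF_\nu$ is Lipschitz in $y$, it follows that $\mathcal E(G^x)+\mathcal E(y)=O(\mathcal M)$. By (3.5), (3.6) and the boundedness of all the sequences,
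$$\mathcal B(G,v)=\mathcal B(G^x,x-x^0)-\mathcal B(y-y^0,G^y)\le O\big(1+\sqrt{\mathcal M}\big).$$
The quantity $\mathcal B(G,v)-\mathcal M$ is therefore bounded above by a constant. Together with (3.3) and (3.4), this gives $\frac\varepsilon8\ln^2k\le O(1)$. ∎

### 3.4. Total Complexity

**Theorem 3.5 (total complexity).** Under Assumptions 1 and 2, Algorithm 1 returns an $\varepsilon$-KKT point.

(a) For (1.1), it makes $O\big((\varepsilon^{-1}+\sqrt{\Lambda/\varepsilon})\ln^6(\Lambda/\varepsilon)\big)$ queries, with $\Lambda$ as in (1.3).

(b) For (1.2) and $\sigma\le\varepsilon$, the logarithm of the number of queries is $O(\min\{\ln(1/\sigma),K\})$, where
$$K=e^{O(1/\varepsilon)}\ \text{in (CC)},\qquad K=e^{O(1/\sqrt\varepsilon)}\ \text{in (CS)},\qquad K=O(\varepsilon^{-1/\alpha})\ \text{in (SS)}.$$

*Proof.* Round $k$ tries at most $(k^2+1)^2$ penalties, each with entries at most $2^k$. By Lemma 3.1, the first $k$ rounds cost
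$$O\Big(\big(\varepsilon^{-1}+\sqrt{2^k/\varepsilon}\big)\big(k+\ln\tfrac1\varepsilon\big)^6\Big)$$
queries. The number of rounds is bounded by Lemma 3.2 and by Theorem 3.3 or 3.4. ∎

**Remark 3.6.** Two polynomial bounds follow from Lemmas 3.1 and 3.2 alone, and so need only known techniques.

- For fixed $\sigma>0$, part (a) gives $\tilde O(\varepsilon^{-1})$ evaluations of both partial gradients in the convex-concave case. This answers the closing question of [19] as far as gradient evaluations are concerned.
- For any $\sigma\ge0$, take one block and $R=2\Gamma/\varepsilon$. After $O(\varepsilon^{-1}\ln\frac1\varepsilon)$ queries, both the stationarity residual and $\operatorname{dist}(s(v),\mathcal N(z))$ are at most $\varepsilon$.

## 4. Lower Complexity Bounds

We build instances on which every $\varepsilon$-KKT multiplier is very large. Such a multiplier forces an unknown smooth term in the constraint to be minimized very accurately. The next lemma, proved in Appendix B, supplies that term.

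**Lemma 4.1.** For each $\delta\in(0,1/81]$, there is a finite family of convex functions $\varphi$ on a common Euclidean space with the following properties.

1. Each $\nabla\varphi$ is $1$-Lipschitz, $\|\nabla\varphi\|\le3$ on $\mathbb B$, and $\min_{\mathbb B}\varphi=0$.
2. Suppose a randomized algorithm returns, for every member, a point $w\in\mathbb B$ with $\varphi(w)\le\delta$ with probability at least $1/2$. Then it needs at least $1/(18\sqrt\delta)$ queries of $(\varphi,\nabla\varphi)$.

In the instances below, $g$ and $h$ are indicator functions, and everything except $\varphi$ is known. Each query can thus be simulated by one query to $\varphi$. We write $w^*$ for a minimizer of $\varphi$ on $\mathbb B$.

### 4.1. Separate Constraints

**Theorem 4.2.** For (1.1) in class (CC) or (CS), and every $\sigma\in[0,1]$,
$$Q(\varepsilon)=\Omega\Big(\frac{\sqrt{\Lambda/\varepsilon}}{\ln(\Lambda/\varepsilon)}\Big).$$
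Together with Theorem 3.5, this gives $\ln Q(\varepsilon)=\frac{\Delta}{2\varepsilon}+O(\ln\frac1\varepsilon)$ when $\sigma=0$.

*Proof.* Let $\eta=\varepsilon(1+3\varepsilon)$. Set $Z=\Delta\Lambda/2$ if $\ln\Lambda\le\Delta/(4\varepsilon)$, and $Z=\varepsilon^2\Lambda$ otherwise. For small $\varepsilon$, we have $Z\ge\Delta/2$, $Z=\Omega(\Lambda/\ln^2(\Lambda/\varepsilon))$, and
$$\eta\ln(eZ/\eta)+\sigma Z\le\Delta. \tag{4.1}$$
Indeed, in the first case each term on the left of (4.1) is at most $\Delta/2$. In the second case their sum is at most $\eta(\Delta/\varepsilon+1+\ln\varepsilon)+\varepsilon^2\le\Delta$.

Define $\psi(t)=\eta\ln(1/t)$ on $[\eta/Z,1]$, and continue it affinely with slope $-Z$ on $[-\sigma,\eta/Z]$. This function is convex, differentiable and decreasing. By (4.1), $0\le\psi\le\Delta$. Take
$$
X=\{(x_1,x_2,w):\ -\sigma\le x_2\le1,\ \psi(x_2)\le x_1\le\Delta,\ w\in\mathbb B\},\qquad Y=\{0\},
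$$
$$F=x_1-\tfrac L2y^2,\qquad c(x)=x_2+\varphi(w),\qquad p\equiv-1 .$$
Assumptions 1 and 2 hold with $x_{\rm feas}=(\Delta,-\sigma,w^*)$.

Let $x$ be an $\varepsilon$-KKT point with multiplier $z$. By stationarity, there is $e=(e_1,e_2,e_3)$ with $\|e\|\le\varepsilon$ such that $x$ minimizes over $X$ the linear function with coefficients
$$\big(1+e_1,\ z+e_2,\ z\nabla\varphi(w)+e_3\big).$$
So $x_2$ minimizes $\psi(t)+z't$ on $[-\sigma,1]$, where $z'=(z+e_2)/(1+e_1)$.

Suppose that $z'<Z$. Then either $x_2=1$ or $x_2=\eta/z'>0$. Approximate feasibility gives $x_2\le\varepsilon$, which excludes the first alternative. In the second,
$$z\,c(x)\ge zx_2=(1+e_1)\eta-e_2x_2\ge(1-\varepsilon)\eta-\varepsilon^2>\varepsilon ,$$
which violates complementarity. Hence $z'\ge Z$, and $z\ge(1-\varepsilon)Z-\varepsilon\ge Z/2$.

Stationarity in $w$ gives $z\varphi(w)\le z\langle\nabla\varphi(w),w-w^*\rangle\le2\varepsilon$. So $\varphi(w)\le4\varepsilon/Z$, and Lemma 4.1 with $\delta=4\varepsilon/Z$ completes the proof. ∎

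**Remark 4.3.** Strong convexity does not remove the exponential. Let $\sigma=0$, $\eta=2\varepsilon$ and $Z=\eta e^{1/\eta-1}$. Replace $\Delta$ by $1$ in the definition of $X$, and add $\frac\mu2\|x\|^2$ to $F$.

In the proof, $1+e_1$ becomes $1+\mu x_1+e_1\ge1-\varepsilon$, and $e_2$ becomes $e_2+\mu x_2=O(\varepsilon)$. The same argument gives $z\ge Z/2$. Since $x_2\ge0$, complementarity gives $\varphi(w)\le2\varepsilon/Z$. Thus $\ln Q(\varepsilon)=\Theta(1/\varepsilon)$ in (SS) whenever $\Delta\ge1+2\mu$.

### 4.2. Shared Constraints

We first construct sequences on which the estimates of Theorem 3.4 are attained. Regard $\mathbb C^N$ as a real space with $\langle u,u'\rangle=\operatorname{Re}\sum_j\bar u_ju'_j$. Formulas at $\alpha=0$ are understood as limits.

**Lemma 4.4.** Let $\gamma>0$, and let $\lambda=|\lambda|e^{\mathrm i\pi(1-\alpha)/2}\ne0$ with $\alpha\in[0,1)$. Put
$$\omega=6^{1/(1-\alpha)},\qquad N=\Big\lfloor\frac1{2\omega}\Big(1+\frac{\alpha|\lambda|}{4\gamma}\Big)^{1/\alpha}\Big\rfloor .$$
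There are $u_1,\ldots,u_N$ in the unit ball of $\mathbb C^N$ such that
$$
\langle\lambda u_j,u_l-u_j\rangle\ge\begin{cases}\gamma,&l>j,\\ \gamma\,(1-8\omega\,2^{j-l}),&l\le j.\end{cases}
$$

*Proof.* Let $\rho=2\gamma/|\lambda|$. Let $\varpi$ be the multiple of $\xi^{-1-\alpha}e^{-\xi}d\xi$ on $(0,\infty)$ for which $\int\xi\,d\varpi=\rho$. The function $\vartheta(t)=\int(1-e^{\mathrm it\xi})\,d\varpi$ vanishes at $0$ and has derivative $-\mathrm i\rho(1-\mathrm it)^{\alpha-1}$. Hence
$$\vartheta(t)=\rho\,\frac{(1-\mathrm it)^\alpha-1}{\alpha}.$$
Define $u_j(\xi)=e^{\mathrm ij\omega\xi}-1$ in $L^2(\varpi)$, and embed the span of these functions isometrically in $\mathbb C^N$. Then
$$\|u_j\|^2=2\operatorname{Re}\vartheta(j\omega)\le2\rho\,\frac{(2\omega N)^\alpha-1}\alpha\le1 .$$

Expanding the product gives
$$\int\bar u_j(u_l-u_j)\,d\varpi=-\vartheta((l-j)\omega)+\vartheta(l\omega)-\vartheta(j\omega).$$
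In polar form, $-\operatorname{Re}(\bar\lambda\vartheta(t))=2\gamma\,(f(0)-f(t))$, where
$$f(t)=(1+t^2)^{\alpha/2}\,\frac{\sin\big(\alpha(\frac\pi2-\arctan t)\big)}\alpha .$$
Therefore
$$\langle\lambda u_j,u_l-u_j\rangle=2\gamma\big[f(0)-f((l-j)\omega)+f(l\omega)-f(j\omega)\big].$$

We have $f(0)\ge1$ and $0\le f(t)\le\pi(1+|t|)$ for all $t$. For $t\ge\omega$, we also have $f(t)\le\sqrt2\,t^{\alpha-1}\le1/4$.

If $l>j$, the bracket is thus at least $1/2$. If $l=j$, it is zero. If $l<j$, the whole expression is at least $\gamma(1-4\pi\omega(j-l))\ge\gamma(1-8\omega2^{j-l})$. ∎

**Theorem 4.5.** For (1.2) and $0\le\sigma\le\varepsilon$, we have $Q(\varepsilon)\ge\frac1{18}(2\sigma+2^{-N})^{-1/2}$, where
$$N=e^{\Omega(1/\varepsilon)}\ \text{in (CC)},\qquad N=e^{\Omega(1/\sqrt\varepsilon)}\ \text{in (CS)},\qquad N=\Omega\big(\varepsilon^{-\pi/(2\arcsin(\mu/L))}\big)\ \text{in (SS)}.$$
This matches Theorem 3.5(b).

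*Proof.* **Parameters.** Choose
$$
(\theta,\mu_y,\beta)=(1,0,L)\ \text{in (CC)},\quad(\sqrt\varepsilon,\mu,L-\mu)\ \text{in (CS)},\quad\big(1,\mu,\sqrt{L^2-\mu^2}\big)\ \text{in (SS)}.
$$
Set $\mu_x=\theta^2\mu_y$ and $\lambda=\mu_x+\mathrm i\theta\beta$. This determines $\alpha$ and $\omega$ in Lemma 4.4, which we apply with $\gamma=(100\omega+L)\varepsilon$.

- In (CC), $\alpha=0$ and $|\lambda|=L$.
- In (CS), $\alpha$ and $|\lambda|$ are both $\Theta(\sqrt\varepsilon)$.
- In (SS), $\alpha=\frac2\pi\arcsin(\mu/L)$ and $|\lambda|=L$.

In each case $\omega=O(1)$, and $N$ has the stated order. For small $\varepsilon$, we have $\gamma\le4$ and $N\ge2$.

**The instance.** Let $t_j=2^{-j}$ for $j<N$, and let $t_N=0$. Define $\mathcal T=\operatorname{conv}\{(u_j,t_j):1\le j\le N\}$. For $j<N$,
$$
\langle\lambda u_j,\bar u-u_j\rangle\ge\gamma\,(1-8\omega\,\bar t/t_j)\qquad\forall(\bar u,\bar t)\in\mathcal T. \tag{4.2}
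$$
This holds because the inequality is affine in $(\bar u,\bar t)$, and Lemma 4.4 verifies it at the vertices. Here and below, a bar on $u$ or $t$ is part of the name and does not denote conjugation.

The variables are $x=(u,t,w)\in\mathcal T\times\mathbb B$ and $y=(\theta u',t')$ with $(u',t')\in\mathcal T$. Define
$$F=\frac{\mu_x}2\|x\|^2+\beta\langle\mathrm i\theta u',u\rangle-\frac{\mu_y}2\|y\|^2,\qquad s=t+t'+\varphi(w)-\sigma .$$
The operator $G$ is a diagonal operator plus a skew operator of norm $\beta$. Its norm is at most $\mu_y+\beta=L$ in (CC) and (CS), and equals $\sqrt{\mu^2+\beta^2}=L$ in (SS). Also, $\operatorname{diam}V\le4$, and $\|\nabla F\|\le2L$ and $\|\nabla s\|\le4$ on $V$. Placing both players at the $N$-th vertex and taking $w=w^*$ gives $s=-\sigma$. So the instance belongs to the class.

**Every multiplier is large.** Let $v$ be an $\varepsilon$-KKT point with multiplier $z$. Put $\bar u=(u+u')/2$ and $\bar t=(t+t')/2$. Feasibility and complementarity give
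$$\bar t\le\varepsilon,\qquad z\,(2\bar t+\varphi(w))\le\varepsilon+z\sigma. \tag{4.3}$$

For $j<N$, let $\hat v$ be obtained from $v$ by moving both players to the $j$-th vertex and keeping $w$. Stationarity gives $\langle G(v)+z\nabla s(v),\hat v-v\rangle\ge-4\varepsilon$. The coordinates $u,u'$ contribute
$$
\begin{aligned}
&\langle\mu_xu+\mathrm i\theta\beta u',u_j-u\rangle+\langle\mu_xu'+\mathrm i\theta\beta u,u_j-u'\rangle\\
&\qquad=2\langle\lambda\bar u,u_j\rangle-\mu_x(\|u\|^2+\|u'\|^2)\le2\langle\lambda\bar u,u_j-\bar u\rangle\le2\langle\lambda u_j,u_j-\bar u\rangle .
\end{aligned}
$$
The coordinates $t,t'$ contribute at most $2zt_j+L\bar t$. By (4.2),
$$\gamma\le8\omega\gamma\,\bar t/t_j+zt_j+(2+L/2)\varepsilon\qquad\forall j<N. \tag{4.4}$$

Suppose that $z\le\varepsilon\min\{1/\sigma,2^N\}$. Then (4.3) gives $z\bar t\le\varepsilon$. Moreover, $zt_{N-1}\le2\varepsilon\le\gamma/4$. Let $j$ be the first index with $zt_j\le\gamma/4$.

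- If $j=1$, then $\gamma\bar t/t_j\le2\gamma\varepsilon\le8\varepsilon$.
- If $j>1$, then $zt_j>\gamma/8$, and so $\gamma\bar t/t_j\le8z\bar t\le8\varepsilon$.

In both cases (4.4) yields $\frac34\gamma\le(64\omega+2+L/2)\varepsilon$, contrary to the choice of $\gamma$.

Thus $z>\varepsilon\min\{1/\sigma,2^N\}$. By (4.3),
$$\varphi(w)\le\sigma+\varepsilon/z\le2\sigma+2^{-N}.$$
Lemma 4.1 completes the proof. ∎

**Remark 4.6.** Take $\sigma=0$ and drop $\varphi$. The shared constraint $t+t'\le0$ then defines the same feasible set as the separate constraints $t\le0$ and $t'\le0$. In (CC), the first description requires doubly exponential multipliers. By Theorem 3.3, the second admits singly exponential ones. This is why Algorithm 1 lets the two players have different penalties.

## 5. Concluding Remarks

We have determined the query complexity of $\varepsilon$-KKT points for functional constrained minimax problems when the Slater margin is small or absent. Steps 1–4 of Theorem 3.4 do not use the saddle structure of $G$. The (CC) and (SS) results therefore also hold for monotone and strongly monotone Lipschitz variational inequalities.

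Two limitations should be kept in mind. The upper bounds count queries only, and each step of Algorithm 2 solves an explicit convex problem that is more involved than one proximal mapping. The query lower bounds use a dimension larger than the query budget, as is usual for dimension-free bounds, although the multiplier bound in Theorem 4.2 already holds in the plane.

We have not determined the leading constants in the two doubly exponential bounds.

## Appendix A. The Subproblem Solver

Fix $R$, and write $\Phi=\Phi_R$, $v^*=v_R$ and $H=2B\bar R$. Define the linearized penalty
$$\ell(v;u)=\max_{z\in Z_R}\langle z,s(u)+J_s(u)(v-u)\rangle .$$
Convexity and smoothness of $s$ give
$$\ell(v;u)\le\Phi(v)\le\ell(v;u)+\tfrac H2\|v-u\|^2. \tag{A.1}$$
Let $T=\lceil16L_\nu/\nu+\sqrt{32H/\nu}\,\rceil$ and $\beta=4H+2L_\nu T$. Let $\theta_t=2/(t+1)$ and $\tau_t=t/\beta$.

> **Algorithm 2.** Start with $\bar v=v^0$. Repeat the following epoch $\lceil\log_2(10\beta B/\varepsilon^2)\rceil$ times.
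>
> Set $w_0=\bar v_0=\bar v$. For $t=1,\ldots,T$, compute
> $$u_t=(1-\theta_t)\bar v_{t-1}+\theta_tw_{t-1},\qquad\psi_t=r+\ell(\cdot\,;u_t),$$
> $$v_t=\operatorname{prox}_{\tau_t\psi_t}\big(w_{t-1}-\tau_tG_\nu(w_{t-1})\big),\qquad w_t=\operatorname{prox}_{\tau_t\psi_t}\big(w_{t-1}-\tau_tG_\nu(v_t)\big),$$
> $$\bar v_t=(1-\theta_t)\bar v_{t-1}+\theta_tv_t .$$
> Then set $\bar v=\bar v_T$.
>
> After the last epoch, let $v^+$ minimize $\langle G_\nu(\bar v),v\rangle+r(v)+\ell(v;\bar v)+\frac\beta2\|v-\bar v\|^2$. Return $v^+$ and a multiplier $z\in Z_R$ of this problem.

*Proof of Lemma 3.1.* Each inner step uses at most three queries, which gives the stated count.

**Contraction.** Add the three-point inequalities of the two proximal steps, and apply Young's inequality with $\tau_tL_\nu\le1/2$. This gives
$$
\tau_t\big[\langle G_\nu(v_t),v_t-v^*\rangle+\psi_t(v_t)-\psi_t(v^*)\big]\le\tfrac12\|w_{t-1}-v^*\|^2-\tfrac12\|w_t-v^*\|^2-\tfrac38\|v_t-w_{t-1}\|^2 .
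$$
Let $E(v)=M(v^*,v)+\Phi(v)-\Phi(v^*)+\nu\|v-v^*\|^2$. By (2.1), $E(v)\ge\nu\|v-v^*\|^2$. By (A.1), convexity and strong monotonicity,
$$
E(\bar v_t)\le(1-\theta_t)E(\bar v_{t-1})+\theta_t\big[\langle G_\nu(v_t),v_t-v^*\rangle+\psi_t(v_t)-\psi_t(v^*)\big]+\tfrac{H\theta_t^2}2\|v_t-w_{t-1}\|^2 .
$$
Since $H\theta_t\tau_t\le1/2$, the two inequalities combine to
$$t(t+1)E(\bar v_t)\le(t-1)t\,E(\bar v_{t-1})+\beta\big(\|w_{t-1}-v^*\|^2-\|w_t-v^*\|^2\big).$$
Summing over $t$ gives
$$\nu\|\bar v_T-v^*\|^2\le\frac\beta{T^2}\|w_0-v^*\|^2\le\frac\nu4\|w_0-v^*\|^2 .$$
Each epoch thus halves the distance to $v^*$. At the end, $d:=\|\bar v-v^*\|\le\varepsilon^2/(10\beta)$.

**The last step.** Its three-point inequality at $v^*$, together with (A.1) and (2.1), gives
$$\tfrac{\beta-H}2\|v^+-\bar v\|^2+\tfrac\beta2\|v^+-v^*\|^2\le\tfrac\beta2d^2+L_\nu d\,\|v^+-v^*\|.$$
Hence $\|v^+-\bar v\|\le2d$.

Put $\tilde s=s(\bar v)+J_s(\bar v)(v^+-\bar v)$. The multiplier $z$ maximizes $\langle z,\tilde s\rangle$ over $Z_R$ and satisfies
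$$0\in G_\nu(\bar v)+\partial r(v^+)+J_s(\bar v)^\top z+\beta(v^+-\bar v).$$
The stationarity residual at $(v^+,z)$ is therefore at most $\varepsilon/2+2(L_\nu+H+\beta)d\le\varepsilon$.

Maximality of $z$ implies $z_i\tilde s_i\ge0$ for all $i$. Consequently,
$$\sum_{i\in b}|z_i\tilde s_i|=R_b\|[\tilde s^b]_+\|,\qquad\operatorname{dist}(\tilde s^b,\mathcal N(z^b))=\|[\tilde s^b]_+\| .$$
Both $\tilde s$ and $s(v^+)$ lie within $3Bd$ of $s(v^*)$. The remaining claims follow because $9B\bar Rd\le\varepsilon^2$ and $\mathcal N(z^b)$ is contained in the nonpositive orthant. ∎

## Appendix B. Proof of Lemma 4.1

**The family.** Let $d=\lfloor1/(9\sqrt\delta)\rfloor\ge1/(18\sqrt\delta)$ and $\theta=1/(32d^3)$. Split the coordinates into $d$ groups, each of size $16d^2/\theta^2$. Choose an index $I_l$ in the $l$-th group, and read $w_{I_0}$ as the constant $d^{-1/2}$. Put
$$\rho(w)=\sqrt{1+\|w\|^2},\qquad\phi(u)=\max_{0\le a\le1}\big(au-a^2/2\big),$$
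$$\varphi_0(w)=\sum_{l=1}^d\Big[\phi\big(w_{I_{l-1}}-w_{I_l}-\theta\rho(w)\big)+\theta\rho(w)\Big].$$
Each summand is a maximum of convex functions, because the coefficient $(1-a)\theta$ of $\rho$ is nonnegative. The gradient of $\varphi_0$ is Lipschitz with constant at most $(2+\theta\sqrt d)^2+\theta d\le5$.

Set $\varphi=(\varphi_0-\min_{\mathbb B}\varphi_0)/5$. By symmetry, the subtracted constant does not depend on the indices.

At $w=d^{-1/2}\sum_le_{I_l}$, all the terms $\phi$ vanish together with their derivatives. So $\min_{\mathbb B}\varphi_0\le\sqrt2\,\theta d<1/(16d^2)$, and $\|\nabla\varphi\|\le3$ on $\mathbb B$.

If $w\in\mathbb B$ and $|w_{I_d}|\le\theta\rho(w)/2$, the arguments of $\phi$ sum to at least $\frac12d^{-1/2}$. Jensen's inequality then gives $\varphi_0(w)\ge1/(8d^2)$. Hence
$$\varphi(w)\ge\frac1{80d^2}>\delta. \tag{B.1}$$

**The query bound.** Draw the indices independently and uniformly. Fix the random seed of an algorithm that makes $d-1$ queries $w^1,\ldots,w^{d-1}$ and outputs $w^d$.

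Consider a simulated run in which the $t$-th query is answered after deleting the terms $\phi$ with $l>t$. In this run, $w^t$ depends only on $I_1,\ldots,I_{t-1}$. Any vector $w$ has at most $4/\theta^2$ coordinates larger than $\theta\rho(w)/2$ in absolute value. A union bound shows that, with probability at least $3/4$,
$$|w^t_{I_l}|\le\theta\rho(w^t)/2\qquad\text{for all }1\le t\le l\le d .$$
On this event, the deleted terms and their gradients vanish at the queries. The simulated run is then the true run, and its output satisfies (B.1).

Averaging over the seed shows that some member of the family is solved with probability at most $1/4$. So at least $d$ queries are needed. ∎
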